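# Sharp efficiency of multi-circumcenter configurations for random field estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how to place $n$ sensors in a convex polytope of $\mathbb R^d$ so as to minimize the maximum kriging error under the correlation $\rho^k$. Graham and Cortés obtained the asymptotic optimality, as $k\to\infty$, of the configurations with least covering radius $R$ by comparing them with one fixed competitor at a time. We compare them with the true optimum. For log-concave $\rho$ and noisy data, and for exponential $\rho$ with or without noise, they achieve a fraction of the optimal variance reduction that is bounded below independently of $n$, $k$ and the domain. If $n-1$ sensors cannot achieve the radius $R$ and $\rho'(R)<0$, the optimal reduction is asymptotic to $e^h\rho(R)^{2k}/(1+\tau^2)$. Here $\tau^2\ge0$ is the noise variance and $h$ is the conditional entropy of an equilibrium stress of an optimal covering. The limiting efficiency of an optimal covering can be less than one. Under a regularity condition, $h$ is the largest stress entropy, and displacements of order $1/k$ recover full efficiency. When the mean is an unknown constant, $\rho>0$ and $k$ is even, limits of optimal configurations must have separation at least equal to their covering radius. This can exclude every optimal covering.

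## I. Introduction

*Problem statement:* A sensor network that reconstructs a random field by kriging can evaluate its prediction error before collecting any data. Minimizing the worst error over the environment is nevertheless a hard nonconvex problem, so geometric configurations are used instead. We ask how much this substitution loses, whether the loss grows with the size of the network, and how it can be recovered.

*Literature review:* Johnson, Moore and Ylvisaker [1] introduced the regime in which the correlation is raised to a large power $k$. On a finite design space they showed that minimax distance designs are asymptotically G-optimal, with ties resolved by an integer index that counts nearest sites. Graham and Cortés [2, Theorem IV.4] treated convex polytopes and linked the problem to the circumcenter Voronoi configurations of [3]. Their argument fixes the competitor before letting $k\to\infty$, and in the noiseless case it assumes $\rho'(0)\ne0$. They left open both quantitative bounds on $k$ and the case of an unknown mean. The survey [4] covers space-filling designs in general. G-optimal grids for separable exponential covariances are found in [5], and optimal lattices for the average error in [6].

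Optimal coverings also arise as limits of polarization problems, where a minimal potential is maximized [7], [8]. Those results identify the exponential rate, whereas we need the constant in front of it. Frameworks were attached to ball coverings in [9]. Entropy is known to govern exponential smoothing in linear programming [10], and multiplier bounds on optimal values are a standard theme of perturbation analysis [11]. Our treatment of clustered sensors starts from an inequality of Vybíral [12], which was applied to the magnitude of metric spaces in [13]; see also [14].

*Statement of contributions:* Our competitors may depend on $k$ and may contain arbitrarily tight clusters. We measure a configuration by the fraction of the optimal worst-case variance reduction that it achieves, which we call its efficiency.

- Theorem IV.3 is nonasymptotic. For log-concave $\rho$ and $\tau>0$, optimal coverings have efficiency at least a positive constant depending only on $d$ and $\tau$. For exponential $\rho$ this also holds when $\tau=0$.
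- Theorem IV.8 gives the exact asymptotics of the optimum and the limiting efficiency of each optimal covering. It assumes that the $n$th sensor lowers the covering radius and that $\rho'(R)<0$. The index of [1] is replaced by the exponential of a stress entropy. Under a further regularity condition, we compute this entropy and construct asymptotically efficient configurations.
- Theorem IV.10 treats an unknown constant mean, for $\rho>0$ and $\rho^{k/2}$ positive semidefinite. A separation constraint appears, and the conclusion of [2] can fail altogether.

The determinant criterion of [2] is not considered here.

*Organization:* Section II collects the geometric and statistical notions, and Section III defines efficiency. Section IV contains the results, Section V works out examples, and Section VI lists what remains open. The estimates for clusters are proved in Appendix A.

## II. Preliminaries

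Throughout, $\mathcal D\subset\mathbb R^d$ is a convex polytope with nonempty interior, and $n\ge2$. A configuration is a tuple $P=(p_1,\dots,p_n)$ of agent positions, with repetitions allowed. We write $\mathrm d(s,P)=\min_i\|s-p_i\|$, and $\mathbf 1$ for the vector of ones. The entropy of a probability vector is $\operatorname{Ent}(\lambda)=-\sum_i\lambda_i\log\lambda_i$.

### A. Multi-circumcenter configurations and their stresses

The covering radius and the separation of $P$ are
$$\mathcal H(P)=\max_{s\in\mathcal D}\mathrm d(s,P),\qquad q(P)=\min_{i\ne j}\|p_i-p_j\|.$$
Let $R=R_n$ be the minimum of $\mathcal H$ on $\mathcal D^n$. The minimizers form a compact set $\mathcal X$, and we call them *multi-circumcenter configurations*. Projecting an agent onto $\mathcal D$ does not increase its distance to any point of $\mathcal D$. Hence $\mathcal H\ge R$ on all of $(\mathbb R^d)^n$.

Fix $P\in\mathcal X$. A *hole* is a point $s\in\mathcal D$ with $\mathrm d(s,P)=R$, and $S$ denotes the set of holes. For $s\in S$, put
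$$I_s=\{i:\|s-p_i\|=R\},\qquad e_{si}=(s-p_i)/R.$$
Let $T_s$ be the closed convex cone such that $\mathcal D$ coincides with $s+T_s$ near $s$. Let $N_s=\{z:\langle z,v\rangle\le0\ \ \forall v\in T_s\}$. There is $\gamma_s>0$ such that
$$\min_{i\in I_s}\langle e_{si},v\rangle\le-\gamma_s\|v\|\qquad\text{for all }v\in T_s. \tag{1}$$
Otherwise, by compactness, some unit $v\in T_s$ would have $\langle e_{si},v\rangle\ge0$ for all $i\in I_s$. Then $\mathrm d(s+tv,P)>R$ for small $t>0$, which is impossible. By (1) the holes are isolated, so $S$ is finite.

A *stress* of $P$ is a probability vector $\pi=(\pi_{si})_{s\in S,\,i\in I_s}$ such that
$$\sum_i\pi_{si}e_{si}\in N_s\quad\text{for each hole }s, \tag{2a}$$
$$\sum_s\pi_{si}e_{si}=0\quad\text{for each agent }i. \tag{2b}$$
These equations say that cables joining agents to holes, with tensions $\pi_{si}$, are in equilibrium with the reaction of the boundary. The *entropy* of $\pi$ is
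$$\mathcal E(\pi)=\sum_{s,i}\pi_{si}\log\frac{\sum_j\pi_{sj}}{\pi_{si}}.$$
This is the conditional entropy of the agent given the hole, so it is continuous and concave in $\pi$. We write $\mathcal E^-(P)$ and $\mathcal E^+(P)$ for its minimum and maximum over the stresses of $P$. Proposition IV.6 shows that stresses exist.

### B. Kriging under weak correlation

Let $\rho:[0,\infty)\to[0,1]$ be continuous, nonincreasing, and strictly decreasing where it is positive. We assume that $\rho(0)=1$, that $\rho(R)>0$, and that $\rho(\|x-y\|)$ is a positive semidefinite kernel on $\mathbb R^d$. The field has covariance $\rho^k$, $k\in\mathbb N$. Measurements carry independent errors of variance $\tau^2\ge0$. Set
$$c=\big(\rho(\|s-p_i\|)^k\big)_i,\qquad \Sigma=\big(\rho(\|p_i-p_j\|)^k\big)_{i,j},\qquad K=\Sigma+\tau^2I.$$
When the mean is known, the prediction error at $s$ is
$$\sigma^2(s;P)=\inf_{x\in\mathbb R^n}\big(1-2x^Tc+x^TKx\big). \tag{3}$$
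Thus $1-\sigma^2(s;P)$ is the least $C$ such that $(x^Tc)^2\le C\,x^TKx$ for all $x$. It equals $c^TK^{-1}c$ when $K$ is invertible. When the mean is an unknown constant, the error $\sigma_o^2(s;P)$ is given by (3) with the constraint $\mathbf 1^Tx=1$.

A field of variance $g(0)^k$, as in [2], reduces to this model with a noise level depending on $k$. Our results for a known mean allow such dependence.

## III. Problem statement

The maximum prediction error is $\mathcal M^{(k)}(P)=\sup_{s\in\mathcal D}\sigma^2(s;P)$. It tends to $1$ for every $P$, so configurations must be compared through the variance that they remove. We define the *gain*, the optimal gain and the *efficiency* by
$$\mathcal G_k(P)=(1+\tau^2)\big(1-\mathcal M^{(k)}(P)\big),\qquad \mathcal G_k^*=\sup_{P\in\mathcal D^n}\mathcal G_k(P),\qquad \operatorname{eff}_k(P)=\frac{\mathcal G_k(P)}{\mathcal G_k^*}.$$
A sequence $(P_k)$ in $\mathcal D^n$ is *asymptotically efficient* if $\operatorname{eff}_k(P_k)\to1$. We seek $\mathcal G_k^*$, the efficiency of the members of $\mathcal X$, and the asymptotically efficient sequences.

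## IV. Optimal network configurations for spatial prediction

### A. Clusters improve the gain by at most a polynomial factor

Without noise, nearby agents can extract derivatives of a smooth field, and $K$ has no uniform spectral gap. The following estimate controls this effect with no regularity assumption on $\rho$. It is proved in Appendix A.

**Proposition IV.1 (Universal bounds)** *Let $\tau\ge0$, $s\in\mathcal D$, $P\in\mathcal D^n$ and $r=\rho(\mathrm d(s,P))$. Then*
$$r^{2k}\le(1+\tau^2)\big(1-\sigma^2(s;P)\big)\le n^3k^{2n}r^{2k-4n}.$$
*The lower bound holds for all $k$, and the upper bound for $k\ge2n$.*

In particular, $\mathcal G_k(P)^{1/2k}\to\rho(\mathcal H(P))$ uniformly in $P$ and $\tau$. Thus, with no further assumption, every $P\in\mathcal X$ has the optimal exponential rate. Moreover, all limit points of asymptotically efficient sequences lie in $\mathcal X$.

### B. Multi-circumcenter configurations are efficient uniformly in the number of agents

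A large network might try to compensate for a deep hole by surrounding it with many agents. The next lemma shows that it cannot do so everywhere. The idea of redistributing crowded points also appears in the study of polarization [7], [15]. Put
$$\theta_j=\max\{1,(j^{1/d}-1)/4\}.$$

**Lemma IV.2** *For every $P\in\mathcal D^n$ there is $s\in\mathcal D$ whose $j$th nearest agent is at distance at least $\theta_jR$, for all $j=1,\dots,n$.*

*Proof:* Fix $0<r<R$ and set $t_j=r(j^{1/d}-1)/4$. Call $s\in\mathcal D$ uncovered if $\mathrm d(s,P)>r$. Suppose that each uncovered $s$ has an index $j$ such that $\overline B(s,t_j)$ contains at least $j$ agents. The radius of such a ball exceeds $r$.

Select disjoint balls from this family greedily, each time taking one of largest radius. This is possible because there are finitely many radii, and it stops because each ball contains an agent. Every ball of the family meets a selected ball of at least the same radius. Hence the doubles of the selected balls contain all uncovered points. They also contain every point within distance $r$ of an agent lying in a selected ball.

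By comparing volumes, a maximal $r$-separated subset of $\overline B(s,2t_j)$ has at most $(1+4t_j/r)^d=j$ points. The balls of radius $r$ about these points cover $\overline B(s,2t_j)$. Replace the agents in each selected ball by such a set. We obtain at most $n$ points with covering radius at most $r<R$, a contradiction.

So some uncovered point has its $j$th nearest agent farther than $t_j$ for every $j$, and hence farther than $\theta_jr$. Let $r\uparrow R$ and take a limit point. ■

**Theorem IV.3 (Nonasymptotic efficiency)** *Assume either that $\tau>0$, and set $A=1+\tau^{-2}$; or that $\rho(t)=e^{-t/\ell}$ for some $\ell>0$ and $\tau\ge0$, and let $A=A_d$ be the constant of Lemma A.2. Then, for all $k$ and all $P\in\mathcal X$,*
$$\rho(R)^{2k}\le\mathcal G_k(P)\le\mathcal G_k^*\le A\,\Gamma_k\,\rho(R)^{2k},\qquad \Gamma_k=\sum_{j=1}^n\Big(\frac{\rho(\theta_jR)}{\rho(R)}\Big)^{2k}.$$
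*If $\rho$ is log-concave and $\rho(R)^k\le e^{-d}$, then $\Gamma_k\le2\cdot5^d$. Consequently, for log-concave $\rho$ and all $\mathcal D$, $n$ and $k$,*
$$\operatorname{eff}_k(P)\ge\min\Big\{\frac1{2\cdot5^dA},\ \frac{e^{-2d}}{1+\tau^2}\Big\}.$$

*Proof:* The first inequality follows from Proposition IV.1. For any configuration and any $s$,
$$(1+\tau^2)(1-\sigma^2)\le A\|c\|^2.$$
In the first case this follows from $K\succeq\tau^2I$, and in the second it is Lemma A.2. At the point given by Lemma IV.2 we have $\|c\|^2\le\Gamma_k\rho(R)^{2k}$. This proves the bound on $\mathcal G_k^*$.

Log-concavity gives $\rho(\theta R)\le\rho(R)^\theta$ for $\theta\ge1$. Let $b=-2k\log\rho(R)\ge2d$. At most $(5+4y)^d\le5^de^{4dy/5}$ indices satisfy $\theta_j\le1+y$. Therefore
$$\Gamma_k\le\sum_je^{-b(\theta_j-1)}\le\int_0^\infty5^de^{4dy/5}\,be^{-by}\,dy=\frac{5^d\,b}{b-4d/5}\le2\cdot5^d.$$
If instead $\rho(R)^k>e^{-d}$, use $\mathcal G_k^*\le1+\tau^2$. ■

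Under these assumptions, with $\rho$ log-concave, every $P\in\mathcal X$ satisfies $\mathcal M^{(k)}(P)\le\inf\mathcal M^{(k)}+\epsilon$ as soon as
$$2k\log\frac1{\rho(R)}\ \ge\ \max\Big\{2d,\ \log\frac{2\cdot5^dA}{\epsilon}\Big\}. \tag{4}$$
This is a bound on $k$ of the kind requested in [2, Section VI].

### C. The optimal gain is determined by a stress entropy

We first solve a purely geometric problem. For $\beta>0$ and $P\in(\mathbb R^d)^n$, define
$$W_\beta(P)=\min_{s\in\mathcal D}\ \log\sum_ie^{-\beta(\|s-p_i\|-R)}.$$
Projection onto $\mathcal D^n$ does not decrease $W_\beta$, and
$$-\beta(\mathcal H(P)-R)\le W_\beta(P)\le\log n-\beta(\mathcal H(P)-R)\le\log n. \tag{5}$$

**Lemma IV.4** *The limit $h=h(\mathcal D,n)=\lim_{\beta\to\infty}\max_{P\in\mathcal D^n}W_\beta(P)$ exists, and $0\le h\le d\log5$.*

*Proof:* By (5), the maximum lies in $[0,\log n]$. As a function of $\beta$, it is first-order definable with parameters in the ordered real field with exponentiation. This structure is o-minimal [16]. A definable function of one variable in an o-minimal structure is eventually monotone [17, Chapter 3], so the limit exists. By Lemma IV.2, $e^{W_\beta}\le\sum_{j\le n}e^{-\beta R(\theta_j-1)}$, and this sum tends to $\min\{n,5^d\}$. ■

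Fix $P\in\mathcal X$. For a hole $s$ and a displacement $U=(u_1,\dots,u_n)\in(\mathbb R^d)^n$, let
$$\psi_s(U)=\min_{v\in T_s}\ \log\sum_{i\in I_s}e^{\langle e_{si},\,u_i-v\rangle}.$$
The minimum is attained because of (1). Let $\Lambda_s$ be the set of probability vectors $\lambda$ on $I_s$ with $\sum_i\lambda_ie_{si}\in N_s$. Then
$$\psi_s(U)=\max_{\lambda\in\Lambda_s}\Big\{\operatorname{Ent}(\lambda)+\sum_i\lambda_i\langle e_{si},u_i\rangle\Big\}. \tag{6}$$
To see this, recall that $\log\sum_ie^{a_i}\ge\operatorname{Ent}(\lambda)+\sum_i\lambda_ia_i$, with equality for $\lambda_i\propto e^{a_i}$. Together with the definition of $N_s$, this gives "$\ge$" in (6). At a minimizing $v$, take $\lambda_i\propto e^{\langle e_{si},u_i-v\rangle}$. The first-order conditions on the cone $T_s$ state that $\lambda\in\Lambda_s$ and $\sum_i\lambda_i\langle e_{si},v\rangle=0$. This gives equality.

**Proposition IV.5 (Local behavior of $W_\beta$)** *Let $P\in\mathcal X$ and $U\in(\mathbb R^d)^n$.*

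*(i) As $\beta\to\infty$, $W_\beta(P+U/\beta)\to\min_{s\in S}\psi_s(U)$.*

*(ii) If $\beta_m\to\infty$ and $P^m\to P$, at any rate, then $\limsup_mW_{\beta_m}(P^m)\le\max_{s\in S}\psi_s(U)$.*

*Proof:* (i) Let $s\in S$. For $i\in I_s$ and bounded $v$,
$$\beta\big(\|s+v/\beta-p_i-u_i/\beta\|-R\big)=\langle e_{si},v-u_i\rangle+O(1/\beta). \tag{7}$$
Agents outside $I_s$ contribute exponentially small terms at $s+v/\beta$. Testing these points with $v\in T_s$ gives the upper bound.

For the lower bound, let $s_\beta$ attain $W_\beta(P+U/\beta)$. By (5), each term of the sum is at most $n$. Hence $\mathrm d(s_\beta,P)\ge R-C/\beta$ for a constant $C$. Any subsequence therefore has a further subsequence along which $s_\beta$ tends to a hole $s$. Put $z=s_\beta-s\in T_s$. By (1),
$$(R-C/\beta)^2\le R^2-2R\gamma_s\|z\|+\|z\|^2.$$
So $\beta z$ is bounded, and (7) with $v=\beta z$ gives $W_\beta(P+U/\beta)\ge\psi_s(U)-o(1)$.

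(ii) Pass to a subsequence realizing the limit superior. The shifted configuration $Q^m=P^m-U/\beta_m$ has covering radius at least $R$. Choose $s_m\in\mathcal D$ with $\mathrm d(s_m,Q^m)\ge R$. Along a further subsequence, $s_m$ tends to a hole $s$ of $P$.

Let $v\in T_s$ attain $\psi_s(U)$. Since $T_s$ is closed under addition, $s_m+v/\beta_m\in\mathcal D$ for large $m$. For $i\in I_s$, the direction of $s_m-Q_i^m$ tends to $e_{si}$. Convexity of the norm therefore gives
$$\|s_m+v/\beta_m-P_i^m\|=\Big\|s_m-Q_i^m+\frac{v-u_i}{\beta_m}\Big\|\ge R+\frac{\langle e_{si},v-u_i\rangle+o(1)}{\beta_m}.$$
The other agents contribute $o(1)$ to the sum. Hence $W_{\beta_m}(P^m)\le\psi_s(U)+o(1)$. ■

**Proposition IV.6 (Duality)** *Every $P\in\mathcal X$ has a stress, and*
$$\mathcal E^-(P)\ \le\ \sup_U\min_s\psi_s(U)\ \le\ \inf_U\max_s\psi_s(U)\ =\ \mathcal E^+(P).$$
*Moreover, some $U$ satisfies $\min_s\psi_s(U)\ge\mathcal E^-(P)$.*

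*Proof:* For the middle inequality, take two displacements $U,U'$. Apply Proposition IV.5(i) to $U$, and apply (ii) with $U'$ to the sequence $P+U/\beta_m$.

Let $\Pi$ be the compact convex set of probability vectors satisfying (2a). Its elements are the vectors $\pi_{si}=w_s\lambda_{si}$, where $w$ is a probability vector on $S$ and $\lambda_s\in\Lambda_s$. For these, $\mathcal E(\pi)=\sum_sw_s\operatorname{Ent}(\lambda_s)$. By (6),
$$\max_s\psi_s(U)=\max_{\pi\in\Pi}\Big\{\mathcal E(\pi)+\sum_i\Big\langle u_i,\sum_s\pi_{si}e_{si}\Big\rangle\Big\}.$$
The expression in braces is continuous, concave in $\pi$ and affine in $U$. By the minimax theorem [18], $\inf_U$ and $\max_\pi$ may be exchanged. The infimum over $U$ equals $\mathcal E(\pi)$ if (2b) holds, and $-\infty$ otherwise. On the other hand, $\inf_U\max_s\psi_s(U)\ge\min_s\psi_s(0)\ge0$. So stresses exist, and the stated equality holds.

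Finally, fix one $\lambda_s\in\Lambda_s$ for each hole. Consider the linear program
$$\text{maximize }t\quad\text{subject to}\quad\operatorname{Ent}(\lambda_s)+\sum_i\lambda_{si}\langle e_{si},u_i\rangle\ge t\quad(s\in S). \tag{8}$$
Every feasible $(U,t)$ satisfies $t\le\min_s\psi_s(U)\le\mathcal E^+(P)$, so the optimum is attained. The dual program minimizes $\sum_sw_s\operatorname{Ent}(\lambda_s)$ over the $w$ for which $(w_s\lambda_{si})$ is a stress. Hence the optimal $t$ is at least $\mathcal E^-(P)$. ■

We call $P\in\mathcal X$ *regular* if some displacement $U_P$ satisfies $\min_s\psi_s(U_P)=\mathcal E^+(P)$. Proposition IV.6 gives two sufficient conditions:

- All stresses of $P$ have the same entropy, for instance because the stress is unique. Then $U_P$ can be computed from (8).
- Some $U$ gives the same value $\psi_s(U)$ at all holes. That value is then $\mathcal E^+(P)$, and we may take $U_P=U$.

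We now return to kriging. Let
$$F_m(P)=\min_{s\in\mathcal D}\sum_i\rho(\|s-p_i\|)^m.$$
When $\rho$ is differentiable at $R$, set $a=-\rho'(R)/\rho(R)$.

**Lemma IV.7** *(i) If $\rho'(R)<0$, then $\rho(R)^{-m}F_m(P)-e^{W_{am}(P)}\to0$ as $m\to\infty$, uniformly on $\mathcal D^n$.*

*(ii) If $R_n<R_{n-1}$, then $\mathcal G_k(P)-F_{2k}(P)=o(\rho(R)^{2k})$, uniformly in $P\in\mathcal D^n$ and $\tau\ge0$.*

*Proof:* (i) Let $f_m(y)=\big(\rho(R+y/(am))/\rho(R)\big)^m$, extended as a constant for $y<-amR$. The functions $\min\{n,f_m\}$ are nonincreasing with values in $[0,n]$. They converge pointwise to $\min\{n,e^{-y}\}$, which is continuous with limits $n$ and $0$ at $\mp\infty$. The convergence is therefore uniform.

The two quantities to be compared are the minima over $s$ of $\sum_if_m(y_i)$ and $\sum_ie^{-y_i}$, where $y_i=am(\|s-p_i\|-R)$. Both minima are at most $n$. Hence neither changes if each term, and then each sum, is truncated at $n$. The claim follows.

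(ii) Choose $\delta>0$ with $R+2\delta<R_{n-1}$. Suppose first that $\mathcal H(P)\ge R+\delta$. Then $F_{2k}(P)\le n\rho(R+\delta)^{2k}$, and Proposition IV.1 gives $\mathcal G_k(P)\le n^3k^{2n}\rho(R+\delta)^{2k-4n}$. Both bounds are $o(\rho(R)^{2k})$.

Suppose next that $\mathcal H(P)<R+\delta$. Deleting one agent of a closest pair shows that $R_{n-1}\le\mathcal H(P)+q(P)$, so $q(P)>\delta$. Thus $\|K/(1+\tau^2)-I\|\le n\rho(\delta)^k$, and
$$\mathcal G_k(P)=\big(1+O(n\rho(\delta)^k)\big)F_{2k}(P).$$
Since $F_{2k}(P)\le n\rho(R)^{2k}$, the proof is complete. ■

**Theorem IV.8 (Sharp asymptotics under near independence)** *Assume that $R_n<R_{n-1}$ and that $\rho$ is differentiable at $R$ with $\rho'(R)<0$. Let $\tau\ge0$ be arbitrary, possibly depending on $k$. Let $h=h(\mathcal D,n)$, which depends on neither $\rho$ nor $\tau$. As $k\to\infty$, the following hold.*

*(i) The optimal error is*
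$$\inf_{P\in\mathcal D^n}\mathcal M^{(k)}(P)=1-\big(e^h+o(1)\big)\frac{\rho(R)^{2k}}{1+\tau^2}.$$

*(ii) For each $P\in\mathcal X$,*
$$\operatorname{eff}_k(P)\to e^{h_0(P)-h},\qquad h_0(P)=\min_{s\in S}\max_{\lambda\in\Lambda_s}\operatorname{Ent}(\lambda).$$

*(iii) If $(P_k)$ is asymptotically efficient, then $\mathcal H(P_k)=R+O(1/k)$. Each limit point belongs to $\mathcal X$ and has a stress of entropy exactly $h$. Moreover,*
$$\sup_{P\in\mathcal X}\mathcal E^-(P)\le h\le\sup_{P\in\mathcal X}\mathcal E^+(P).$$

*(iv) If every $P\in\mathcal X$ is regular, then*
$$h=\max_{P\in\mathcal X}\mathcal E^+(P).$$
*In this case the limit points of asymptotically efficient sequences are exactly the maximizers of $\mathcal E^+$. For each maximizer $P$, the projection onto $\mathcal D^n$ of $P+U_P/(2ak)$ is asymptotically efficient.*

*Proof:* Put $\beta_k=2ak$. Lemma IV.7 gives
$$\rho(R)^{-2k}\mathcal G_k(P)=e^{W_{\beta_k}(P)}+o(1), \tag{9}$$
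uniformly in $P$ and $\tau$. Part (i) follows from (9) and Lemma IV.4. Part (ii) follows from (9), Proposition IV.5(i) with $U=0$, and (6).

Projection does not decrease $W_\beta$. Hence Proposition IV.5(i) also gives
$$\min_s\psi_s(U)\le h\qquad\text{for all }P\in\mathcal X\text{ and all }U. \tag{10}$$
By Proposition IV.6, it follows that $\mathcal E^-(P)\le h$ for every $P\in\mathcal X$.

Let $(P_k)$ be asymptotically efficient. By (9), $W_{\beta_k}(P_k)\to h$, and (5) yields $\mathcal H(P_k)=R+O(1/k)$. Any limit point $P$ thus lies in $\mathcal X$. Proposition IV.5(ii) gives $h\le\max_s\psi_s(U)$ for every $U$, that is, $h\le\mathcal E^+(P)$. The stresses of $P$ form a convex set on which $\mathcal E$ is continuous, so one of them has entropy $h$. Since asymptotically efficient sequences exist and have limit points, (iii) is proved.

Under the hypothesis of (iv), inequality (10) gives $\mathcal E^+\le h$ on $\mathcal X$. By (iii), equality holds at every limit point of an asymptotically efficient sequence. Conversely, if $\mathcal E^+(P)=h$, then $W_{\beta_k}(P+U_P/\beta_k)\to h$ by Proposition IV.5(i). By (9), the projected configurations are asymptotically efficient. ■

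Under the assumptions of the theorem, the excess error of $P\in\mathcal X$ is
$$\big(e^h-e^{h_0(P)}+o(1)\big)\frac{\rho(R)^{2k}}{1+\tau^2}.$$
When $h_0(P)<h$ and (4) applies with $\tau$ fixed, the threshold (4) on $k$ is therefore sharp up to an additive constant as $\epsilon\to0$. If some hole is touched by a single agent, then $h_0(P)=0$ and the limiting efficiency is $e^{-h}$.

### D. An unknown mean imposes a separation constraint

In this subsection $\tau\ge0$ is fixed and $\rho>0$. We let $k\to\infty$ through values for which $\rho^{k/2}$ is positive semidefinite. These include all even $k$, and all $k$ for the exponential and Gaussian correlations.

With uncorrelated data, the error under an unknown constant mean would be $1+(1+\tau^2)/n$. We measure the gain from this level:
$$\mathcal O_k(P)=1+\frac{1+\tau^2}n-\sup_{s\in\mathcal D}\sigma_o^2(s;P),\qquad\mathcal O_k^*=\sup_{P\in\mathcal D^n}\mathcal O_k(P).$$
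We also need the pair energy $E_k(P)=\sum_{i<j}\rho(\|p_i-p_j\|)^k$.

**Lemma IV.9** *For every $P\in\mathcal D^n$,*
$$\mathcal O_k(P)\ge\frac2n\Big(F_k(P)-\frac{E_k(P)}n\Big). \tag{11}$$
*If $\mathcal O_k(P_k)\ge0$ along a sequence $k\to\infty$, then eventually*
$$E_k(P_k)\le2nF_k(P_k),\qquad\mathcal O_k(P_k)\le\big(\tfrac2n+o(1)\big)F_k(P_k). \tag{12}$$

*Proof:* The weights $x=\mathbf 1/n$ give (11). For (12), write $E=E_k(P_k)$ and $F=F_k(P_k)$. Note that $F\le n\rho(R)^k\to0$.

We first show that $E\to0$. Take $s$ with $\mathrm d(s,P_k)\ge R$. Since $\mathcal O_k(P_k)\ge0$, there is $x$ with $\mathbf 1^Tx=1$ and
$$x^TKx-2x^Tc\le(1+\tau^2)/n+o(1).$$
Proposition IV.1 gives $|x^Tc|=o\big((x^TKx)^{1/2}\big)$. Therefore $x^TKx\le(1+\tau^2)/n+o(1)$. As $\|x\|^2\ge1/n$, we obtain $x^T\Sigma x\le1/n+o(1)$.

Lemma A.1, applied to the matrix of $\rho^{k/2}$, now forces all $x_i>0$ for large $k$. In the identity
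$$x^T\Sigma x-\frac1n=\|x-\mathbf 1/n\|^2+2\sum_{i<j}x_ix_j\Sigma_{ij},$$
all terms on the right are then nonnegative. Hence $x\to\mathbf 1/n$ and $E\to0$. In particular, $K\succeq I/2$ for large $k$.

Next, take $s$ attaining $F$, and write any admissible weight vector as $x=\mathbf 1/n+y$ with $\mathbf 1^Ty=0$. We have $\|c\|\le F$ and $|y^TK\mathbf 1|=|y^T(\Sigma-I)\mathbf 1|\le2E\|y\|$. Thus
$$x^TKx-2x^Tc\ge\frac{1+\tau^2}n-\frac2n\Big(F-\frac En\Big)-2\|y\|\Big(F+\frac{2E}n\Big)+\frac{\|y\|^2}2.$$
Minimizing over $\|y\|$ gives
$$0\le\mathcal O_k(P_k)\le\frac2n\Big(F-\frac En\Big)+2\Big(F+\frac{2E}n\Big)^2.$$
The last term is $o(F+E)$, and both claims in (12) follow. ■

Define the constrained covering radii, with $P$ ranging over $\mathcal D^n$ and $\inf\emptyset=\infty$, by
$$r_-=\inf\{\mathcal H(P):q(P)\ge\mathcal H(P)\},\qquad r_+=\inf\{\mathcal H(P):q(P)>\mathcal H(P)\}.$$

**Theorem IV.10 (Unknown constant mean)** *Under the assumptions of this subsection, $\mathcal O_k^*>0$ and the following hold.*

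*(i) If $q(P)<\mathcal H(P)$, then $\mathcal O_k(P)<0$ for all large $k$. This applies in particular to any $P\in\mathcal X$ with $q(P)<R$.*

*(ii) If $\mathcal O_k(P_k)/\mathcal O_k^*\to1$, then each limit point $P$ satisfies $q(P)\ge\mathcal H(P)$ and $r_-\le\mathcal H(P)\le r_+$. When $r_-=r_+$, each limit point minimizes $\mathcal H$ subject to $q\ge\mathcal H$, and $(\mathcal O_k^*)^{1/k}\to\rho(r_-)$.*

*(iii) If $q>R$ on all of $\mathcal X$ and $\rho'(R)<0$, then $\mathcal O_k^*=\big(2e^h/n+o(1)\big)\rho(R)^k$.*

*Proof:* For positivity we use the classical comparison of energy and polarization [19]. Let $P$ minimize $E_k$. Moving $p_j$ to a point $s\in\mathcal D$ cannot lower $E_k$, so $\sum_{i\ne j}c_i\ge\sum_{i\ne j}\Sigma_{ij}$. Summing over $j$ gives $(n-1)F_k(P)\ge2E_k(P)$. Then (11) gives $\mathcal O_k(P)>0$.

If $\mathcal O_k(P_k)\ge0$ along a sequence, then (12) eventually gives
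$$\rho(q(P_k))^k\le2n^2\rho(\mathcal H(P_k))^k,\qquad\mathcal O_k(P_k)\le(2+o(1))\rho(\mathcal H(P_k))^k. \tag{13}$$
Taking $k$th roots in the first inequality shows that every limit point satisfies $q\ge\mathcal H$. This proves (i) and the first claim of (ii).

If $q(Q)>\mathcal H(Q)$, then (11) gives $\mathcal O_k^*\ge(2/n-o(1))\rho(\mathcal H(Q))^k$. Comparing this with the second inequality in (13) proves the rest of (ii).

For (iii), Lemmas IV.4 and IV.7(i) give $\max F_k=(e^h+o(1))\rho(R)^k$. The upper bound on $\mathcal O_k^*$ then follows from (12). For the lower bound, let $Q_k$ maximize $F_k$, so that $\mathcal H(Q_k)\to R$. By compactness of $\mathcal X$, there is $\delta>0$ with $q(Q_k)\ge R+\delta$ for large $k$. Hence $E_k(Q_k)=o(\rho(R)^k)$, and (11) completes the proof. ■

## V. Examples

In the first two examples the mean is known and $\rho'(R)<0$.

### A. An interval

For $\mathcal D=[0,1]$ we have $R_n=1/(2n)$. Up to relabeling, $\mathcal X$ consists of the configuration $p_i=(2i-1)/(2n)$, whose holes are the points $j/n$, $0\le j\le n$. Equations (2) force each of the $2n$ cables to carry the weight $1/(2n)$. The interior holes have total weight $1-1/n$, and each has entropy $\log2$. Therefore
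$$h=(1-1/n)\log2.$$
Each endpoint is touched by one agent, so the efficiency of the equispaced configuration tends to $2^{-(1-1/n)}$.

### B. Four agents in a square

Let $\mathcal D=[0,1]^2$. A disk of radius at most $\sqrt2/4$ contains at most one corner, so $R_3>\sqrt2/4$. In a covering by four such disks, each disk contains a corner. It meets the boundary only in two segments issuing from that corner, whose lengths satisfy $l_1^2+l_2^2\le1/2$, and hence $l_1+l_2\le1$. Covering the perimeter forces $l_1=l_2=1/2$. Thus $R=\sqrt2/4$, and $\mathcal X$ consists of the grid $\{1/4,3/4\}^2$, up to relabeling.

The holes are the corners, the midpoints of the sides, and the center. Let each $u_i$ have length $t$ and point toward the nearest corner. By (6), the values of $\psi_s(U)$ at these three types of hole are
$$t,\qquad\log2,\qquad\log4-t.$$
They coincide for $t=\log2$. The grid is therefore regular, and $h=\log2$. Its efficiency tends to $1/2$. Moving each agent a distance $\log2/(2ak)$ toward its corner makes the efficiency tend to $1$.

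### C. Two agents in a square, with unknown mean

Again let $\mathcal D=[0,1]^2$, and suppose that $\mathcal H(P)<1/\sqrt2$. No Voronoi cell contains two opposite corners, so each contains two adjacent ones. We may assume that the bisector of the agents meets the bottom side at $(x,0)$ and also meets the top side.

Each cell contains $(x,0)$ and one top corner. Hence
$$4\mathcal H^2\ge1+\max\{x,1-x\}^2\ge5/4.$$
Equality requires the agents to be at $(1/4,1/2)$ and $(3/4,1/2)$. So $R=\sqrt5/4$, and every $P\in\mathcal X$ has $q(P)=1/2<R$. By Theorem IV.10(i), every multi-circumcenter configuration has negative gain for large $k$, although the optimal gain is positive.

The bisector meets the square in a chord of length at least $1$. One end of this chord is at distance at least $1/2$ from the midpoint of the agents, so $\mathcal H^2\ge(1+q^2)/4$. Equality holds for the pairs $((1\pm q)/2,\,1/2)$ with $1/2\le q\le1$. It follows that
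$$r_-=r_+=1/\sqrt3>\sqrt5/4.$$
By Theorem IV.10(ii), the covering radius of optimal configurations tends to $1/\sqrt3$, so they stay away from $\mathcal X$.

## VI. Conclusions

For a known mean, multi-circumcenter configurations always achieve the optimal exponential rate. Under the assumptions of Theorem IV.3, with $\rho$ log-concave, they lose a factor that is bounded independently of the network size. Under those of Theorem IV.8, the limiting loss is a geometric quantity determined by stresses. For an unknown constant mean, they can fail to be optimal even to leading order.

Several questions remain open. Without regularity, we identify $h$ as the entropy of some stress but do not determine which one. We have not found the sharp constant when $R_n=R_{n-1}$, or a bound uniform in $n$ for noiseless smooth fields. For an unknown mean, we do not know whether $r_-=r_+$ always holds, and nonconstant trends are not treated.

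## Appendix A: Prediction bounds for clustered agents

The symbol $\circ$ denotes the entrywise product. The last assertion of the next lemma is Vybíral's inequality [12]. We include the short proof because Lemma IV.9 uses the version that counts positive weights.

**Lemma A.1** *Let $M$ be an $n\times n$ positive semidefinite matrix with unit diagonal. If $\mathbf 1^Tx=1$ and at most $m$ entries of $x$ are positive, then $x^T(M\circ M)x\ge1/m$. In particular, $M\circ M\succeq\mathbf 1\mathbf 1^T/n$.*

*Proof:* Write $M_{ij}=\langle z_i,z_j\rangle$ with unit vectors $z_i$, and let $B=\sum_ix_iz_iz_i^T$. Then $\operatorname{tr}B=1$ and $\operatorname{tr}B^2=x^T(M\circ M)x$. The matrix $B$ has at most $m$ positive eigenvalues, and their sum is at least $1$. The Cauchy–Schwarz inequality gives $\operatorname{tr}B^2\ge1/m$. The last assertion follows by homogeneity. ■

*Proof of Proposition IV.1:* The lower bound results from using only the nearest agent.

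For the upper bound, put $t_i=\rho(\|s-p_i\|)\in[0,r]$. Let $\Sigma^{(j)}$ be the matrix of $\rho^j$ on $P$, with $\Sigma^{(0)}=\mathbf 1\mathbf 1^T$. Suppose that $0\le j\le k$ and that $k-j$ is even. Lemma A.1 and the Schur product theorem give
$$\Sigma=\Sigma^{(k-j)}\circ\Sigma^{(j)}\succeq\Sigma^{(j)}/n.$$
Combining this with the Cauchy–Schwarz inequality for the kernel $\rho^j$, we get
$$\Big(\sum_ix_it_i^j\Big)^2\le x^T\Sigma^{(j)}x\le n\,x^T\Sigma x. \tag{14}$$

Write $k=j_0+2l$ with $j_0\in\{0,1\}$, so that $l\ge n$. The Newton interpolant of $z^l$ at the possibly repeated nodes $t_1^2,\dots,t_n^2$ is
$$\sum_{m=0}^{n-1}\eta_m\prod_{i\le m}(z-t_i^2)=\sum_{m=0}^{n-1}\alpha_mz^m.$$
Here $\eta_m$ is the complete homogeneous symmetric polynomial of degree $l-m$ in the first $m+1$ nodes. Hence $0\le\eta_m\le\binom lmr^{2(l-m)}$, and
$$\sum_m|\alpha_m|\le\sum_{m<n}\binom lm2^mr^{2(l-m)}\le nk^nr^{k-2n}.$$
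By interpolation, $t_i^k=\sum_m\alpha_mt_i^{j_0+2m}$ for every $i$. Each exponent $j_0+2m$ is at most $k$ and has the parity of $k$. So (14) yields
$$(x^Tc)^2\le C\,x^T\Sigma x,\qquad C=n^3k^{2n}r^{2k-4n}.$$
We also have $(x^Tc)^2\le nr^{2k}\|x\|^2\le C\|x\|^2$. Adding $\tau^2$ times this inequality to the previous one gives $(1+\tau^2)(x^Tc)^2\le C\,x^TKx$. ■

**Lemma A.2** *There is $A_d\ge1$, depending only on $d$, such that for $\rho(t)=e^{-t/\ell}$ and all $n$, $k$, $\ell$, $\tau$, $s$ and $P$,*
$$(1+\tau^2)\big(1-\sigma^2(s;P)\big)\le A_d\|c\|^2.$$

*Proof:* Rescale space so that $\rho(t)^k=e^{-t}$. As in the preceding proof, it suffices to show that $(x^Tc)^2\le A_d\|c\|^2\,x^T\Sigma x$. If $\mathrm d(s,P)<1$, this follows from $(x^Tc)^2\le x^T\Sigma x$ and $\|c\|^2\ge e^{-2}$.

Assume that $\mathrm d(s,P)\ge1$. Below, $C$ denotes constants depending only on $d$. Let $\chi$ be the convolution of the indicator of $\bigcup_i\overline B(p_i,1/4)$ with a fixed smooth probability density supported in $\overline B(0,1/4)$. Then $\chi(p_i)=1$, and $\chi$ is supported in $\bigcup_i\overline B(p_i,1/2)$. Its derivatives of order at most $d$ are bounded by $C$.

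The function $f(y)=\chi(y)e^{-\|y-s\|}$ is smooth and satisfies $f(p_i)=c_i$. On its support, $\|y-s\|\ge1/2$. Hence its derivatives of order at most $d$ are bounded by $Ce^{-\|y-s\|}$, and its Sobolev norm satisfies
$$\|f\|_{H^d}^2\le C\sum_i\int_{\overline B(p_i,1/2)}e^{-2\|y-s\|}\,dy\le C\|c\|^2.$$
The Fourier transform of $e^{-\|y\|}$ is a positive multiple of $(1+\|\omega\|^2)^{-(d+1)/2}$. Fourier inversion and the Cauchy–Schwarz inequality therefore give
$$\Big(\sum_ix_if(p_i)\Big)^2\le C\,\|f\|^2_{H^{(d+1)/2}}\;x^T\Sigma x.$$
Since $(d+1)/2\le d$, the result follows. ■
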